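# When does a state constraint create a Lavrentiev gap for one-dimensional non autonomous functionals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(y)=\int_0^1L(s,y,y')\,ds$ be defined on $W^{1,p}([0,1];\mathbb R^n)$, $n\ge2$, with $L$ independent of the state or satisfying a Tonelli type condition in that variable. Such a functional has no Lavrentiev gap. We show that a state constraint $y(s)\in\mathcal S$ can create one, and we determine the regular domains $\mathcal S$ that never do. Assume that $\partial\mathcal S$ has Hölder smoothness of order $p'=p/(p-1)$, or is real analytic if $p=1$. If $p\ge2$, no gap occurs. If $p<2$, the gap is absent for all these Lagrangians exactly when $\mathcal S$ is convex. The order $p'$ is optimal for every $p$, even among convex bodies, and for $p=1$ a $C^\infty$ convex body may create a gap. A convex body with a corner, such as a box, creates a gap for every $p$.

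**Keywords.** Lavrentiev phenomenon, state constraint, convexity, boundary regularity.

## 1 Introduction

The object of this paper is the energy
$$F(y)=\int_0^1L(s,y(s),y'(s))\,ds,$$
restricted to the functions $y\in W^{1,p}(I;\mathbb R^n)$, $I=[0,1]$, that satisfy one or two end point conditions and a *state constraint* $y(I)\subset\mathcal S$. The Lavrentiev phenomenon occurs when Lipschitz competitors cannot approach the infimum. In the examples of Manià [12] and of Ball and Mizel [3], $L(s,z,u)$ depends on both the *time* $s$ and the *state* $z$. When $\mathcal S=\mathbb R^n$ and $L$ is bounded on bounded sets, a bound in either variable rules out the phenomenon.

- *Time.* The autonomous case goes back to Alberti and Serra Cassano [1]. Mariconda [13] treats Condition (S), a nonsmooth form of $|\partial_sL|\le\kappa(L+|u|^p)+\gamma(s)$.
- *State.* The same bound on $|\nabla_zL|$ is a classical sufficient condition in the tradition of Tonelli; see Cesari and Angell [6] and Loewen [10]. It covers every Lagrangian $L(s,u)$.

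In the first case state constraints are harmless. Building on Cellina, Ferriero and Marchini [5], Mariconda [14] approximates $y$ by Lipschitz *reparametrizations*, under (S) and radial convexity in $u$. The image of $y$ is preserved, so $\mathcal S$ may be any set.

In the second case one truncates $y'$, and this may push the curve out of $\mathcal S$. The closest constrained results known to me are those of Galbraith and Vinter [9], Frankowska and Marchini [7] and Frankowska and Tonon [8]. They obtain Lipschitz minimizers from a normal maximum principle, and so rely on a minimizer, on growth from below and on constraint qualifications. The comparison with [14] suggests two questions that I have not found in the literature.

1. Can a state constraint create a gap for a Lagrangian that does not depend on the state?
2. Which sets $\mathcal S$ never create one?

Example 2.2 answers Question 1 positively. Corollary 3.3 answers Question 2 for domains of class $\mathcal C^{p'}$, and Theorem 3.2 shows that this order of regularity is optimal. For instance, a ball never creates a gap, a spherical shell does so exactly when $p<2$, and a cube does so for every $p$. The positive results hold at every trajectory of finite energy, without convexity or coercivity of $L$. The negative ones hold with smooth, strictly convex, superlinear Lagrangians $L(s,u)$.

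Pushing trajectories inward and chattering are standard tools of control theory. The zigzag trajectories of §5.3 are inspired by those of Bettiol, Bressan and Vinter [4], who used them to disprove linear $W^{1,1}$ distance estimates for constrained differential inclusions. A different gap caused by state constraints, between ordinary and relaxed controls, is studied in [2].

## 2 Notation and Basic assumptions

### 2.1 Basic Assumptions

Throughout, $n\ge2$, $1\le p<\infty$ and $p'=p/(p-1)\in\,]1,\infty]$. The Lagrangian $L:I\times\mathbb R^n\times\mathbb R^n\to[0,\infty[$ is Borel, bounded on bounded sets and continuous in the state variable, and it satisfies the following condition.

**Condition (T).** For every $K>0$ there are $\kappa\ge0$ and $\gamma\in L^1(I)$ such that
$$L(s,z_1,u)\le\kappa\big(L(s,z_2,u)+|u|^p\big)+\gamma(s)\qquad\text{whenever }|z_1|,|z_2|\le K .$$

By Gronwall's lemma, (T) follows from the bound on $|\nabla_zL|$ mentioned above. It also holds for products $\Lambda(s,u)\Psi(s,z)$ with $\Psi$ continuous and strictly positive.

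### 2.2 Notation

A *domain* is a compact connected set $\mathcal S\subset\mathbb R^n$ which near each boundary point, in suitable orthonormal coordinates $x=(\bar x,x_n)$ centered there, has the form
$$\{x_n\ge f(\bar x)\},\qquad f\text{ Lipschitz},\quad f(0)=0. \tag{2.1}$$
The regularity of $\mathcal S$ is that of the functions $f$. If $f$ is $C^1$, we choose the coordinates so that $\nabla f(0)=0$.

For $r=k+\alpha$, with $k\ge1$ an integer and $0<\alpha\le1$, we write $\mathcal C^r:=C^{k,\alpha}$. Thus $\mathcal C^2=C^{1,1}$.

A *convex body* is a convex domain. It has a *corner* if some boundary point has more than one supporting hyperplane. It is of *finite type* if at each boundary point there are $r\ge2$ and $c>0$ such that $f\in\mathcal C^r$ and $f(\xi)\ge c|\xi|^r$ near $0$.

### 2.3 Two variational problems

As in [14], for $X,Y\in\mathcal S$ let
$$\Gamma_X^{\mathcal S}=\{y\in W^{1,p}(I;\mathbb R^n):y(0)=X,\ y(I)\subset\mathcal S\},\qquad\Gamma_{X,Y}^{\mathcal S}=\{y\in\Gamma_X^{\mathcal S}:y(1)=Y\}.$$
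Problems $(\mathcal P_X^{\mathcal S})$ and $(\mathcal P_{X,Y}^{\mathcal S})$ consist in minimizing $F$ on these sets.

### 2.4 Gap-free constraints

**Definition 2.1.** There is *no gap at* $y\in\Gamma_{X,Y}^{\mathcal S}$ if there are Lipschitz functions $y_j\in\Gamma_{X,Y}^{\mathcal S}$ with $y_j\to y$ in $W^{1,p}$ and $F(y_j)\to F(y)$.

- $\mathcal S$ is **gap-free in $W^{1,p}$** if, for all $L$ as in §2.1 and all $X,Y\in\mathcal S$, there is no gap at any $y\in\Gamma_{X,Y}^{\mathcal S}$ with $F(y)<\infty$.
- $\mathcal S$ **creates a gap in $W^{1,p}$** if there are $X,Y\in\mathcal S$ and a Lagrangian $L(s,u)$ of class $C^\infty$ such that
$$\inf\{F(y):y\in\Gamma_{X,Y}^{\mathcal S}\}<\inf\{F(z):z\in\Gamma_X^{\mathcal S},\ z\text{ Lipschitz}\}.\tag{2.2}$$
Here we also require that $\nabla^2_uL$ be positive definite, that $L$ be superlinear in $u$ uniformly in $s$, and that $L\ge c|u|^p$ for some $c>0$.

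The first property excludes the Lavrentiev phenomenon for both problems. The second produces it for both.

**Example 2.2.** Let $p=1$, $n=2$ and
$$F(z)=\int_0^1\big(2s^{1/4}z_1'-z_2'\big)^2ds,\qquad z(0)=(0,0),\quad z(1)=(1,1),\quad z_2\le z_1^2 .$$
The admissible function $y(s)=(s^{1/4},s^{1/2})$ has zero energy. Let $z$ be admissible and Lipschitz, and let $\tau$ be the first positive time with $z_1(\tau)=\frac12\tau^{1/4}$. Then
$$\int_0^\tau(2s^{1/4}z_1'-z_2')\,ds=2\tau^{1/4}z_1(\tau)-\frac12\int_0^\tau s^{-3/4}z_1\,ds-z_2(\tau)\ge\Big(1-\frac12-\frac14\Big)\sqrt\tau .$$
The Cauchy–Schwarz inequality gives $F(z)\ge1/16$.

## 3 Non-occurrence and occurrence of the gap for $(\mathcal P_X^{\mathcal S})$ and $(\mathcal P_{X,Y}^{\mathcal S})$

**Theorem 3.1 (Non-occurrence of the gap).** Let $L$ satisfy the Basic Assumptions, let $\mathcal S$ be a domain, and let $y\in\Gamma_{X,Y}^{\mathcal S}$ with $F(y)<\infty$. There is no gap at $y$ in each of the following cases:

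1. $X$ and $Y$ are interior points of $\mathcal S$;
2. $p\ge2$ and $\mathcal S$ is of class $\mathcal C^{p'}$;
3. $1<p<2$ and $\mathcal S$ is a convex body of class $\mathcal C^{p'}$;
4. $\mathcal S$ is a convex body of finite type.

**Theorem 3.2 (Occurrence of the gap).**

1. If $p<2$, every non convex domain of class $C^2$ creates a gap in $W^{1,p}$.
2. For every $p$, every convex body with a corner creates a gap in $W^{1,p}$.
3. For every $p$ there is a convex body in $\mathbb R^n$, of class $\mathcal C^r$ for all $1<r<p'$, that creates a gap in $W^{1,p}$. For $p=1$ it is of class $C^\infty$.

**Corollary 3.3 (Classification).** Let $\mathcal S$ be a domain of class $\mathcal C^{p'}$, or a real analytic domain if $p=1$. Then $\mathcal S$ is gap-free in $W^{1,p}$ **if and only if $p\ge2$ or $\mathcal S$ is convex**. In the remaining case it creates a gap.

*Proof.* For $p<2$ the domain is of class $C^2$. In view of the two theorems, it remains to show that an analytic convex body is of finite type.

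Its boundary contains no nontrivial segment. Otherwise, at an end of a maximal such segment, the analytic function $x_n-f(\bar x)$ restricted to the line would vanish on one side only. By convexity, $0$ is therefore an isolated zero of each $f\ge0$. Łojasiewicz's inequality [11] states that an analytic function with an isolated zero at $0$ satisfies $|f(\xi)|\ge c|\xi|^r$ near $0$, for some $c>0$ and some integer $r$. ∎

**Remark 3.4.** Claim 1 of Theorem 3.1, applied to a large ball, gives the classical unconstrained result. It also shows that a gap created by a domain requires an end point on the boundary.

## 4 Proof of Theorem 3.1

We fix $y$ and set $\sigma(s)=\int_0^s|y'|$.

### 4.1 A fundamental lemma

For $x\in\mathcal S$, let $\mathcal V(x)$ be the set of vectors $v$ for which there is $\rho>0$ such that
$$x'+tv'\in\operatorname{int}\mathcal S\qquad\text{whenever }x'\in\mathcal S,\ |x'-x|<\rho,\ |v'-v|<\rho,\ 0<t<\rho.$$
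This is the hypertangent cone (cf. [15]). By its definition, it is a convex cone and its graph is open in $\mathcal S\times\mathbb R^n$. It equals $\mathbb R^n$ at interior points, and contains $e_n$ at the boundary points of a chart (2.1). If $f$ is $C^1$, it contains every $v$ with $v_n>\nabla f(\bar x)\cdot\bar v$. If $\mathcal S$ is convex, it contains $\operatorname{int}\mathcal S-x$.

**Definition 4.1.** An absolutely continuous $z$ on an interval $J\subset I$ is an *$M$-follower* of $y$, with measurable *weight* $\theta:J\to[0,1]$, if
$$|z'-\theta y'|\le M(1-\theta)\quad\text{a.e. on }J.$$
Its *defect* is $\int_J(1-\theta)$. An *entrance* is a $2$-follower on some $[0,\tau]$ such that $z(0)=X$, the weight vanishes near $0$, and $z(]0,\tau])\subset\operatorname{int}\mathcal S$.

If $w$ is an $M$-follower with weight $\theta$ and $0\le\lambda\le1$, then $\lambda y+(1-\lambda)w$ is an $M$-follower with weight $\lambda+(1-\lambda)\theta$.

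**Condition (E).** There are $s_0\in\,]0,1/2[$, $v\in\mathcal V(y(s_0))$ and, for all small $\varepsilon>0$, entrances $z_\varepsilon$ on $[0,s_0]$ such that, as $\varepsilon\to0$, their defects tend to $0$ and
$$z_\varepsilon(s_0)=y(s_0)+\varepsilon v+o(\varepsilon).$$

**Lemma 4.2.** If $y$ and $s\mapsto y(1-s)$ satisfy (E), there is no gap at $y$.

*Proof.* *i) Gluing.* Let $s_0<1/2<s_1$ and $v_i\in\mathcal V(y(s_i))$ come from (E) at the two ends. A partition of unity gives a continuous $v$ on $[s_0,s_1]$ with $v(s)\in\mathcal V(y(s))$ and $v(s_i)=v_i$. By compactness there is $\rho>0$ such that $y(s)+tv'\in\operatorname{int}\mathcal S$ whenever $|v'-v(s)|<\rho$ and $0<t<\rho$.

Choose a Lipschitz $a$ with $|a-y-v|<\rho/2$ and $a(s_i)=y(s_i)+v_i$. Adding to $a$ an affine function that tends to $0$ with $\varepsilon$, we get $a_\varepsilon$ such that $(1-\varepsilon)y+\varepsilon a_\varepsilon$ matches the two given followers at $s_0$ and $s_1$.

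For small $\varepsilon$ we thus have $M$-followers $z$ on $I$ from $X$ to $Y$, with $M$ independent of $\varepsilon$. Their defects tend to $0$, their weights vanish near $0$ and $1$, and $z(]0,1[)\subset\operatorname{int}\mathcal S$.

*ii) Chattering.* Fix such a $z$. Write $z'=\theta y'+(1-\theta)b$ with $|b|\le M$, and choose $d>0$ such that $\theta=0$ outside $[2d,1-2d]$. The weights $\theta_N=\theta\chi_{\{|y'|\le N\}}$ satisfy $\theta_Ny'+(1-\theta_N)b\to z'$ in $L^1$. Each $\theta_N$ is a weak\* limit of characteristic functions of subsets of $\{\theta_N>0\}$.

Hence, given $\eta>0$, there is $G\subset[2d,1-2d]$ on which $y'$ is bounded, such that $|I\setminus G|\le\int_I(1-\theta)+\eta$ and
$$w(s):=X+\int_0^s(\chi_Gy'+\chi_{I\setminus G}\,b)$$
satisfies $\|w-z\|_\infty\le\eta$. We have $w=z$ on $[0,2d]$, and $w-z$ equals a constant $c$ on $[1-2d,1]$.

Let $\zeta$ be continuous, equal to $0$ before $1-2d$ and to $1$ after $1-d$, and affine in between. Then $\tilde y=w-c\zeta$ is Lipschitz. It equals $z$ outside $[2d,1-d]$, and $\|\tilde y-z\|_\infty\le2\eta$. For small $\eta$ it therefore lies in $\Gamma_{X,Y}^{\mathcal S}$. Moreover $\tilde y'=y'$ on $G$ and $|\tilde y'|\le M+1$ elsewhere.

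*iii) Convergence.* We have obtained Lipschitz functions $y_j\in\Gamma_{X,Y}^{\mathcal S}$ and sets $E_j$ with $|E_j|\to0$, such that $y_j'=y'$ off $E_j$ and $|y_j'|\le M+1$ on $E_j$. Thus $y_j\to y$ in $W^{1,p}$ and uniformly, and $\int_{E_j}L(s,y_j,y_j')\,ds\to0$. By (T), continuity in the state and dominated convergence, $L(s,y_j,y')\to L(s,y,y')$ in $L^1(I)$. Hence $F(y_j)\to F(y)$. ∎

By symmetry, it is now enough to prove (E) for $y$ in each of the four cases.

### 4.2 Proof of Claims 1 and 2

*i) Interior points.* Let $X\in\operatorname{int}\mathcal S$, and choose $s_0$ with $\sigma(s_0)<\operatorname{dist}(X,\partial\mathcal S)$. Given $\varepsilon$, take $\delta>0$ with $\delta+\sigma(\delta)\le\varepsilon^2$. Set $z_\varepsilon=X$ on $[0,\delta]$ and $z_\varepsilon=X+y-y(\delta)$ on $[\delta,s_0]$. Then (E) holds with $v=0$, which proves Claim 1.

In the rest of §4 we may assume $X=0\in\partial\mathcal S$, and we use the chart (2.1).

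*ii) Choice of $s_0$.* Let $p\ge2$ and $\alpha=p'-1\in\,]0,1]$, so that $|\nabla f(\xi)|\le C|\xi|^\alpha$. Hölder's inequality gives $\sigma(s)^{p'}=o(s)$. Choose $s_0$ so small that the closed ball of radius $s_0+\sigma(s_0)$ lies in the chart and
$$2C\sigma(s)^{p'}\le s/3\quad\text{on }[0,s_0].\tag{4.1}$$
Let $h=y_n-f(\bar y)\ge0$. After decreasing $s_0$, either the zeros of $h$ accumulate at $0$, or $h>0$ on $]0,s_0]$. In both cases there are arbitrarily small $\delta>0$ with
$$h(\delta)=\min_{[\delta,s_0]}h.\tag{4.2}$$
In the first case take zeros of $h$. In the second, take a minimum point of $h$ on $[t,s_0]$ and let $t\to0$.

*iii) The entrance.* Let $\lambda=1-\varepsilon$ and let $\delta$ satisfy (4.2). Define
$$z(s)=se_n\ \text{ on }[0,\delta],\qquad z(s)=\lambda\big(y(s)-y(\delta)\big)+(\lambda\delta+\varepsilon s)e_n\ \text{ on }[\delta,s_0].$$
This is a $1$-follower with defect at most $\delta+\varepsilon$. For $s\ge\delta$,
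$$z_n(s)-f(\bar z(s))=\lambda\big(h(s)-h(\delta)\big)+\lambda\delta+\varepsilon s+R(s),$$
where
$$R(s)=f(\bar y(s))-f(\bar z(s))-\varepsilon f(\bar y(s))-\lambda f(\bar y(\delta)).$$
All the arguments of $f$ lie in the ball of radius $\sigma(s)$, and $|\bar y(s)-\bar z(s)|\le\varepsilon\sigma(s)+\sigma(\delta)$. Therefore
$$|R(s)|\le2C\varepsilon\,\sigma(s)^{p'}+2C\sigma(s)^\alpha\sigma(\delta).$$
The first term is at most $\varepsilon s/3$, by (4.1). Also $\sigma(s)^\alpha\le C's^{1/p}$ and $\sigma(\delta)=o(\delta^{1/p'})$. So, for small $\delta$, the second term is at most $\varepsilon s/3$ on all of $[\delta,s_0]$. By (4.2) we get $z_n-f(\bar z)\ge\varepsilon s/3>0$, and $z$ is an entrance.

*iv) The final point.* Require also $\delta+\sigma(\delta)\le\varepsilon^2$. Then $z(s_0)=y(s_0)+\varepsilon v+O(\varepsilon^2)$, with $v=s_0e_n-y(s_0)$. If $y(s_0)$ is interior, $v\in\mathcal V(y(s_0))$ trivially. Otherwise the same holds because
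$$v_n-\nabla f(\bar y(s_0))\cdot\bar v\ge s_0-2C\sigma(s_0)^{p'}>0 .$$
This proves (E), and Claim 2 follows. ∎

### 4.3 Proof of Claims 3 and 4

Now $f$ is convex and nonnegative. Set $h(s)=y_n(s)+s$. In both cases there are $r\ge2$ and $C_0$ such that
$$f\in\mathcal C^r,\qquad|\bar y(s)|^r\le C_0h(s)\quad\text{for small }s.\tag{4.3}$$
For Claim 3, take $r=p'$ and use Hölder's inequality. For Claim 4, use $c|\bar y|^r\le f(\bar y)\le y_n$.

We shall first recover a fixed fraction of the motion of $y$ in an arbitrarily short time, and then iterate.

*i) An estimate for the sections of $\mathcal S$.* For small $H>0$ consider the compact convex sets
$$D_H=\{\xi:|\xi|^r\le C_0H,\ f(\xi)\le H\},\qquad K_H=D_H-D_H\supset D_H .$$
We claim that there is $C_1$, independent of $H$, such that
$$f(t\xi)\le C_1t^2H\qquad\text{for }\xi\in K_H,\ 0\le t\le1/2.\tag{4.4}$$

Write $r=k+\alpha$ as in §2.2. Let $\xi\in D_H$, and let $P$ be the Taylor polynomial of order $k$ of $t\mapsto f(t\xi)$ at $0$. Then
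$$|f(t\xi)-P(t)|\le C|t\xi|^r\le CC_0t^2H\qquad\text{for }|t|\le1.$$
By convexity $0\le f(t\xi)\le H$ on $[0,1]$, so $|P|\le C'H$ there. Since norms on polynomials of degree at most $k$ are equivalent, the coefficients of $P$ are bounded by $C''H$. As $P$ has no constant or linear term, $f(t\xi)\le C'''t^2H$ for all $t\in[-1,1]$. Finally,
$$f(t(\xi_1-\xi_2))\le\tfrac12f(2t\xi_1)+\tfrac12f(-2t\xi_2),$$
which gives (4.4).

*ii) An entrance with increasing weight.* Fix $\mu=\min\{\frac12,\frac1{16C_1}\}$. For small $H$, let $\tau\le H$ be the first time at which $h=H$. By (4.3), $\bar y([0,\tau])\subset D_H$. On $[0,\tau]$ define
$$\underline h(s)=\min_{[s,\tau]}h,\qquad\theta=\mu\Big(\frac{\underline h}H-\frac12\Big)^+,\qquad z(s)=se_n+\int_0^s\theta y' .$$
The weight $\theta$ is continuous and nondecreasing, it vanishes near $0$, and $\theta(\tau)=\mu/2$. Thus $z$ is a $2$-follower, and it stays in the chart if $H$ is small.

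By Fubini's theorem, $\int_0^s\theta y'=\int_0^s(y(s)-y(t))\,d\theta(t)$. Hence
$$\bar z(s)\in\theta(s)K_H.\tag{4.5}$$
The measure $d\theta$ is carried by the set where $h=\underline h\ge H/2$. For $t\le s$ in this set,
$$h(s)-h(t)\ge\underline h(s)-\underline h(t)=\frac H\mu\big(\theta(s)-\theta(t)\big).$$
It follows that
$$z_n(s)=\int_0^s(1-\theta)+\int_0^s\big(h(s)-h(t)\big)\,d\theta(t)\ge\frac s2+\frac H{2\mu}\theta(s)^2.\tag{4.6}$$
By (4.4)–(4.6), $f(\bar z(s))\le C_1\theta(s)^2H<z_n(s)$ for $s>0$. So $z$ is an entrance.

*iii) Recovering a fixed fraction.* Call $\lambda\in[0,1[$ *reachable* if, for arbitrarily small $\tau>0$, there is an entrance $z$ on $[0,\tau]$ with
$$z(\tau)=\lambda y(\tau)+(1-\lambda)w,\qquad w\in\operatorname{int}\mathcal S.\tag{4.7}$$
In that case $|w|\le2(\sigma(\tau)+\tau)/(1-\lambda)$, which tends to $0$ with $\tau$. By convexity of $\mathcal S$, every number in $[0,\lambda]$ is then reachable too.

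We show that $\lambda_0=\mu/16$ is reachable. Take $z$ from Step ii) and define $w$ by the equality in (4.7). By (4.6), $z_n(\tau)>\mu H/8$, while $y_n(\tau)\le H$. Hence $w_n>\mu H/16$. By (4.5),
$$\bar w\in\frac{\mu/2+\mu/16}{1-\mu/16}\,K_H\subset\mu K_H .$$
So $f(\bar w)\le C_1\mu^2H\le\mu H/16<w_n$, and $w$ is interior for small $H$.

*iv) Iteration.* Suppose that $\lambda$ is reachable. Let $z_0$ be an entrance from Step ii), on an arbitrarily short interval $[0,\tau]$, and let $w_0$ be its point from Step iii). There is $\delta>0$ with $z_0(s)=se_n$ on $[0,\delta]$.

Choose an entrance $z$ on $[0,\tau_1]$ satisfying (4.7) for $\lambda$, with some point $w$. Take $\tau_1<\delta$ so small that the affine path $a$ from $w$ at time $\tau_1$ to $\delta e_n$ at time $\delta$ has speed at most $2$. Set $a=z_0$ on $[\delta,\tau]$, and extend $z$ by $\lambda y+(1-\lambda)a$ on $[\tau_1,\tau]$. By convexity this is an entrance, and
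$$z(\tau)=\lambda'y(\tau)+(1-\lambda')w_0,\qquad1-\lambda'=(1-\lambda)(1-\lambda_0).$$
So $\lambda'$ is reachable. Consequently every $\lambda\in[0,1[$ is reachable.

*v) Conclusion.* Fix $x_*\in\operatorname{int}\mathcal S$ with $|x_*|\le1/4$, and let $s_0=1/3$. Given $\varepsilon$, take (4.7) with $\lambda=1-\varepsilon$, $\tau\le\min\{\varepsilon,1/12\}$ and $|w|\le1/4$. Extend $z$ by $(1-\varepsilon)y+\varepsilon a$, where $a$ runs affinely from $w$ to $x_*$ on $[\tau,s_0]$.

This entrance has defect at most $2\varepsilon$ and ends at $y(s_0)+\varepsilon(x_*-y(s_0))$. Thus (E) holds, and Theorem 3.1 is proved. ∎

## 5 Examples: proof of Theorem 3.2

Fix a convex $\beta\in C^\infty(\mathbb R)$ with $\beta(t)=0$ for $t\le1$ and $\beta(t)=t-3/2$ for $t\ge2$. It is nondecreasing, and $t-2\le\beta(t)\le t^+$.

### 5.1 From a barrier to a Lagrangian

Given a trajectory $y$, let $d(s,u)$ be the distance from $u$ to the segment $[0,y'(s)]$.

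**Lemma 5.1.** Let $y\in\Gamma_X^{\mathcal S}$ be $C^1$ on $]0,1]$, and let $A\in L^1(I)$ be positive and smooth on $]0,1]$. Suppose that there is $c>0$ such that
$$\int_0^1A(s)\,d(s,z'(s))\,ds+|z(1)-y(1)|\ge c\qquad\text{for all Lipschitz }z\in\Gamma_X^{\mathcal S}.\tag{5.1}$$
Then $\mathcal S$ creates a gap in $W^{1,p}$.

*Proof.* For $\varepsilon>0$ let $m(s)=\varepsilon(\int_0^sA)^{-1/2}$. Then $m(s)\to\infty$ as $s\to0$, and $\int_IAm=2\varepsilon\|A\|_1^{1/2}$.

Choose a smooth locally finite partition of unity $(\psi_j)$ on $]0,1]$ and points $t_j$ such that, with $m_j=m(t_j)/5$,
$$|y'-y'(t_j)|\le m_j,\qquad4m_j\le m\le6m_j\qquad\text{on }\operatorname{supp}\psi_j .$$
Let $g_j$ be the convolution of $(\operatorname{dist}(\cdot,[0,y'(t_j)])-2m_j)^+$ with a mollifier of radius $m_j$. Set
$$L_0(s,u)=A(s)\sum_j\psi_j(s)g_j(u),\qquad L_0(0,u)=0 .$$
The function $L_0\ge0$ is convex in $u$. It vanishes for $|u|\le m(s)/6$, hence near $\{0\}\times\mathbb R^n$, so it is smooth on $I\times\mathbb R^n$. Moreover $L_0(s,y'(s))=0$ and $L_0\ge A(d-m)$.

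Choose $q\in C^\infty(I;\mathbb R^n)$ with $\|q-y'\|_1\le\varepsilon$. Choose positive numbers $N_j\uparrow\infty$, independent of $\varepsilon$, with $\sum_j\int_I(|y'|-N_j)^+<\infty$. Define
$$L(s,u)=L_0(s,u)+\sqrt{\varepsilon^2+|u-q(s)|^2}+\varepsilon\Big((1+|u|^2)^{p/2}+\sum_j\beta(|u|-N_j)\Big).$$
This Lagrangian has the smoothness, convexity and growth required in Definition 2.1, and $F(y)=O(\varepsilon)$. For Lipschitz $z\in\Gamma_X^{\mathcal S}$ we have $\|z'-q\|_1\ge|z(1)-y(1)|-\varepsilon$. Hence (5.1) gives
$$F(z)\ge c-2\varepsilon\|A\|_1^{1/2}-\varepsilon .$$
For small $\varepsilon$, (2.2) holds with $Y=y(1)$. ∎

### 5.2 Non convex domains

*Proof of Claim 1.* By the Tietze–Nakajima theorem [16], a closed, connected, locally convex subset of $\mathbb R^n$ is convex. So $\partial\mathcal S$ has a negative principal curvature at some point $X=0$, and we may assume $\partial_{11}f(0)<0$ in (2.1). There are then $k,\rho,C>0$ such that
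$$-1\le\partial_1f(te_1)\le-kt\quad(0\le t\le\rho),\qquad x_n\ge-C|x|^2\quad(x\in\mathcal S).$$
Since $p<2$, we can choose $1-\frac1p<\vartheta<\frac12$. Set
$$\varphi(s)=\rho s^\vartheta,\qquad y=(\varphi e_1,f(\varphi e_1)),\qquad A=\varphi^{-2}.$$
Then $y\in\Gamma_0^{\mathcal S}$ and $A\in L^1(I)$.

Let $z\in\Gamma_0^{\mathcal S}$ be Lipschitz. Write $z'=\theta y'+b$ with $0\le\theta\le1$ and $|b|=d(s,z')\le|z'|$. Put
$$\xi(s)=\int_0^s\theta\varphi',\qquad B(s)=\int_0^s|b|,\qquad J=\int_0^1A|b| .$$
We have
$$B\le J\varphi^2,\qquad|z_1-\xi|\le B,\qquad|z|\le2\xi+B,\qquad z_n(s)\le B(s)-k\int_0^s\varphi\xi' .$$
The state constraint therefore gives
$$k\int_0^s\varphi\,\xi'\le B(s)+8C\xi(s)^2+2CB(s)^2.\tag{5.2}$$

If $J+|z(1)-y(1)|$ is small, then $\xi(1)\ge\rho/2$. On the other hand $\xi(s)=O(s)=o(\varphi(s))$ as $s\to0$. Let $\eta=\min\{\frac12,\frac k{32C}\}$, and let $\tau$ be the first positive time at which $\xi=\eta\varphi$.

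On $[0,\tau]$ we have $\varphi\ge\xi/\eta$, so $\int_0^\tau\varphi\xi'\ge\eta\varphi(\tau)^2/2$. Dividing (5.2) at $s=\tau$ by $\varphi(\tau)^2$ yields
$$k\eta/4\le J+2C\rho^2J^2 .$$
Thus $J$ is bounded away from $0$, independently of $z$. This proves (5.1), and Lemma 5.1 applies. ∎

### 5.3 Zigzags and corners

**Lemma 5.2.** Let $\mathcal S$ be a convex body with $0\in\mathcal S$. Suppose that for all large $k$ there are $P_k\in\mathcal S$, $\pi_k\in\mathbb R^n$, $\varepsilon_k\ge0$ and $s_k>0$, with $P_k\to0$ and $s_{k+1}\le s_k/2$, such that:

- a) $1\le\pi_k\cdot P_k\le\pi_k\cdot P_{k+1}$;
- b) $(\pi_k-\pi_{k+1})\cdot x\le\varepsilon_k$ for all $x\in\mathcal S$;
- c) $\sum_k\big(\varepsilon_k+|\pi_k|s_k+|P_k-P_{k+1}|^ps_k^{1-p}\big)<\infty$.

Then $\mathcal S$ creates a gap in $W^{1,p}$.

*Proof.* Dropping finitely many terms, reindexing and multiplying the $s_k$ by a constant, we may assume that $k\ge0$, $\sum\varepsilon_k\le1/2$ and $s_0=1$.

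On $[s_{k+1},s_k]$ let $y$ run along the segment from $P_{k+1}$ to $P_k$, with the rescaled profile $3t^2-2t^3$, and set $y(0)=0$. Then $y$ is $C^1$ on $]0,1]$, and $y\in\Gamma_0^{\mathcal S}$ by c).

Let $A(s)=1+\sum_k|\pi_k|\zeta(s/s_k)$, where $\zeta$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$. By c), $A\in L^1(I)$.

Let $z\in\Gamma_0^{\mathcal S}$ be Lipschitz. On $[s_{k+1},s_k]$ we have $\pi_k\cdot y'\le0$ by a), so $\pi_k\cdot z'\le A\,d(s,z')$. Together with b), this gives
$$\pi_k\cdot z(s_k)\le\pi_{k+1}\cdot z(s_{k+1})+\varepsilon_k+\int_{s_{k+1}}^{s_k}A\,d(s,z')\,ds .$$
Since $z$ is Lipschitz, c) implies $\pi_k\cdot z(s_k)\to0$. Summing over $k$ and using $\pi_0\cdot y(1)\ge1$, we obtain
$$\int_0^1A\,d(s,z')\,ds+|\pi_0|\,|z(1)-y(1)|\ge\tfrac12 .$$
Lemma 5.1 applies. ∎

*Proof of Claim 2.* Put the corner at $0$, and let $K$ be the closure of the convex cone $\bigcup_{t>0}t\mathcal S$. The subspace $K\cap(-K)$ has codimension at least $2$, so its complement is connected. This complement meets both $\operatorname{int}K$ and $\mathbb R^n\setminus K$. Hence there is $u_0\in\partial K$ with $-u_0\notin K$.

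Fix $w\in\operatorname{int}K$. By separation there are vectors $a_0,b$, with nonnegative scalar products on $K$, such that
$$a_0\cdot u_0=0,\qquad a_0\cdot w=1,\qquad b\cdot u_0=1.$$
For $t>0$ set $u=u_0+t^2w$, $v=tw$ and $a=a_0/t$. Then $u,v\in\operatorname{int}K$, and as $t\to0$,
$$a\cdot v=1,\qquad b\cdot u\to1,\qquad a\cdot u\to0,\qquad b\cdot v\to0 .$$
Choose $2<\rho<R<2^{p'}$, let $s_k=R^{-k}$, and define
$$(P_k,\pi_k)=\begin{cases}\big(2^{-k}u,\ \rho^k(\rho a+b)\big)&k\text{ even},\\ \big(2^{-k}v,\ \rho^k(a+\rho b)\big)&k\text{ odd}.\end{cases}$$

After division by $(\rho/2)^k$, the numbers $\pi_k\cdot P_k$ and $\pi_k\cdot P_{k+1}$ depend only on $t$ and on the parity of $k$. As $t\to0$ they tend to $1$ and to $\rho/2>1$ respectively. Fix $t$ small. Then, for large $k$, a) holds and $P_k\in\mathcal S$.

The vector $\pi_{k+1}-\pi_k$ is a positive multiple of $a$ or $b$, so b) holds with $\varepsilon_k=0$. Finally, c) follows from $\rho<R$ and $R^{p-1}<2^p$. ∎

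### 5.4 Smooth convex bodies

*Proof of Claim 3.* We build a boundary that is smooth at $0$, but has nearly straight pieces on alternating sides of $0$ at all small scales.

*i) The body.* Set
$$t_k=2^{-k^2},\qquad s_k=\begin{cases}(2^kt_k)^{p'}&p>1,\\2^{-k^3}&p=1,\end{cases}\qquad g_k=\frac{2^ks_k}{t_{k+1}} .$$
There is $k_0\ge1$ such that, for $k\ge k_0$, we have $s_{k+1}\le s_k/2$, $g_k\le1$, and $g_k$ decreases to $0$. Define the convex function
$$f(t)=\sum_{k\ge k_0}(g_k-g_{k+2})\,t_{k+2}\,\beta\Big(\frac{(-1)^kt}{t_{k+2}}\Big).$$
On bounded intervals the $\mathcal C^r$ norm of the $k$-th term is $O(g_kt_{k+2}^{1-r})$. This quantity is $2^{-(p'-r)k^2+O(k)}$ if $p>1$, and $2^{-k^3+O(k^2)}$ if $p=1$. So $f$ is locally of class $\mathcal C^r$ for all $r<p'$. Let
$$\mathcal S=\{x\in\mathbb R^n:f(x_1)+\beta(|x|^2)-x_2\le0\}.$$
The defining function is convex and coercive, and it is negative at $e_2/2$. Its gradient therefore does not vanish on $\partial\mathcal S$, and $\mathcal S$ is a convex body with the required regularity.

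*ii) Two bounds on $f$.* Keeping only the terms of indices $k,k+2,k+4,\dots$ gives
$$f(t)\ge g_k\big((-1)^kt-2t_{k+2}\big)\qquad(t\in\mathbb R).$$
At $t=(-1)^kt_k$ all the other terms vanish, so $f((-1)^kt_k)\le g_kt_k$. Set
$$P_k=t_k\big((-1)^ke_1+g_ke_2\big),\qquad\nu_k=e_2-(-1)^kg_ke_1 .$$
Since $|P_k|\le1$, the two bounds give
$$P_k\in\mathcal S,\qquad\nu_k\cdot x\ge-2g_kt_{k+2}\quad(x\in\mathcal S).\tag{5.3}$$

*iii) The zigzag.* We have
$$\nu_k\cdot P_k=0,\qquad\nu_k\cdot P_{k+1}=t_{k+1}(g_k+g_{k+1}),\qquad\nu_{k+1}\cdot P_k=t_k(g_k+g_{k+1}).$$
Hence
$$\pi_k:=\frac1{g_k+g_{k+1}}\Big(\frac{\nu_k}{t_{k+1}}+\frac{\nu_{k+1}}{t_k}\Big)$$
satisfies $\pi_k\cdot P_k=\pi_k\cdot P_{k+1}=1$, which is a).

The numbers $q_k=\pi_k\cdot e_2$ are positive and increasing, and $q_k\le2/(g_kt_{k+1})$. The vector $\pi_{k+1}-\pi_k$ lies in the plane of $e_1,e_2$ and is orthogonal to $P_{k+1}$. It therefore equals $(q_{k+1}-q_k)\nu_{k+1}$. By (5.3), b) holds with the summable sequence $\varepsilon_k=4t_{k+3}/t_{k+2}$.

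Finally, $|\pi_k|s_k\le2q_ks_k\le4\cdot2^{-k}$. The quantity $|P_k-P_{k+1}|^ps_k^{1-p}$ is at most $4^p2^{-kp}$ if $p>1$, and at most $4t_k$ if $p=1$. So c) holds, and Lemma 5.2 concludes the proof. ∎

## 6 Further developments and questions

1. The order $p'$ is optimal in the Hölder scale. Below it, Theorem 3.2 settles convex bodies with corners and, for $p<2$, non convex $C^2$ domains. Is there a geometric criterion that decides whether an arbitrary convex body is gap-free?
2. Theorem 3.1 imposes no growth condition from above. How does the threshold change within the class $|u|^p\le L\le C(1+|u|^q)$?
3. For control systems $y'=b(y)u$ with unbounded controls, what replaces convexity when $p<2$?
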